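# Polynomially Many Samples Suffice for Sequential Convex Chance Constraints with Independent Stages and a Tolerance Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to satisfy a chance constraint at each of $T$ stages when an early decision can make later constraints impossible to meet. Decisions lie in a compact convex subset of $\mathbb R^d$, the safety conditions are closed and convex in the decision history, and the objective is bounded and concave. The randomness is independent across stages, with unknown laws. Suppose that some policy meets the constraints at the tighter tolerance $\alpha/(4dT+8)$. We construct a policy that meets all of them at tolerance $\alpha$ with probability $1-\beta$, and whose expected objective nearly matches the optimum at the tighter tolerance. Its sample size is polynomial in $d$ and $T$, and nearly linear in $1/\alpha$ and $1/\beta$. It needs no decision rules, recourse assumption, Lipschitz constant or interior point, but it is not computationally efficient. We also show that the usual scenario tree can need exponentially many observations. Finally, for fixed $d$, any method with polynomial sample size needs a ratio of order at least $\sqrt{T/\log T}$ between the two tolerances.

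## 1 INTRODUCTION

Scenario generation owes much of its appeal to how little it assumes. For a single decision in $\mathbb R^d$ under a random convex constraint, about $d/\alpha$ observations give a solution that is safe with probability $1-\alpha$ (Calafiore and Campi, 2005; Campi and Garatti, 2008). The bound does not depend on the distribution, or on the scale, smoothness or conditioning of the constraint. This paper asks whether a sequence of decisions admits a guarantee of the same kind.

Meisami et al. (2018) formulate the sequential problem. Decisions $x_t$ alternate with independent observations $\xi_t$, and one requires

$$P\big((x_{1:t},\xi_{1:t})\text{ is safe}\mid\text{the past}\big)\ge 1-\alpha \tag{1}$$

at the constrained stages. They give sample sizes that maintain (1) with high posterior credibility, assuming that every sampled program met along the way is feasible.

That assumption, often called recursive feasibility, sets aside a central difficulty. An advertiser with both a spending cap and a delivery target may satisfy today's constraint and still leave no way to satisfy next week's. Avoiding such dead ends requires looking ahead. The usual way to look ahead is a scenario tree, which has a decision vector at every node. Applying the static theory to all these variables gives sample sizes that grow at least exponentially with the horizon.

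Our main result removes this growth. Assume independent stages, a compact convex decision set, closed convex safety conditions and an upper semicontinuous concave objective with values in $[0,1]$. Assume also that the problem is feasible at tolerance $\alpha/(4dT+8)$. Then

$$\tilde O\!\left(\frac{d^4T^6}{\varepsilon\,\min\{\alpha,\beta,\varepsilon^2\}}\right) \tag{2}$$

observations per stage give a policy that satisfies (1) at all stages with probability $1-\beta$. Its expected objective is at most $\varepsilon$ below that of every nonanticipative policy that meets the tighter tolerance. Here $\tilde O$ hides a logarithm of the displayed quantity. No other feature of the problem enters the bound. The result concerns the amount of data, and the policy is not computable in polynomial time by our construction.

Two lower bounds explain the form of the result. First, the scenario tree built from the same data can fail until the sample size is exponential in $T$, so a different policy is needed. Second, the gap between the tolerances is unavoidable. For fixed $d$ and $\alpha\le1/24$, if feasibility is promised only at tolerance $\alpha/\lambda$, every method needs $2^{\Omega(T/\lambda^2)}$ observations in the worst case. For a single stage, by contrast, any constant $\lambda>1$ is compatible with a polynomial sample size.

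Our policy consults many small scenario trees and selects a decision that lies in the convex hull of what every sufficiently large majority of them allows. The fraction of trees that may be ignored shrinks exponentially over the horizon. The key point is that the sample size depends only on the logarithm of this fraction.

## 2 RELATED WORK

The static theory is due to Calafiore and Campi (2005), de Farias and Van Roy (2004), and Campi and Garatti (2008). Discarding some sampled constraints brings the solution close to the optimum at the target tolerance (Luedtke and Ahmed, 2008; Campi and Garatti, 2011).

Multistage extensions usually restrict the policy or the guarantee. Vayanos et al. (2012) use finitely parametrized decision rules, and Nemirovski (2019) treats a structured class of policies. Maggioni et al. (2016) attach recourse variables to each sampled path and obtain a sample size free of the horizon. Paths from a continuous law share no nodes, so this certifies the existence of a feasible completion and does not supply a nonanticipative policy. Maggioni et al. (2025) study product trees for minimax problems. Liu (2020) bounds the infeasibility of sample average solutions with independent stages, under structural assumptions on the feasible sets.

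For expected costs, the classical bounds count exponentially many scenarios (Shapiro and Nemirovski, 2005). Polynomial data requirements are known under additional structure, such as regularity conditions (Park and Hanasusanto, 2025) or product laws with small supports or monotone objectives (Guo et al., 2021). If the constraints are Lipschitz and may be violated by a margin, one can also discretize the decisions and pay a logarithm of the precision. This does not apply to exact constraints, since a grid may contain no safe point. We know of no earlier bound that is polynomial in the horizon for general convex safety conditions and unrestricted policies.

The proofs borrow several ideas. Our majority sets are a set-valued form of the depth regions behind the centerpoint theorem (Rado, 1946). Extending a deep point one coordinate at a time, at an exponential loss, appears in Mulzer and Werner (2013). We use averaging samplers (Zuckerman, 1997) and sample compression (Littlestone and Warmuth, 1986). Compression by voting over subsamples is due to Moran and Yehudayoff (2016), and Bousquet et al. (2020) use Helly-type arguments to turn votes into proper solutions. Our general lower bound combines the round structure of the sum-check protocol (Lund et al., 1992), neighborliness of the moment curve (Gale, 1963), and the codes of Kautz and Singleton (1964).

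## 3 SEQUENTIAL CHANCE CONSTRAINTS WITHOUT RECURSIVE FEASIBILITY

At stage $t=1,\dots,T$ we choose $x_t\in X\subset\mathbb R^d$ and then observe $\xi_t\sim P_t$. The safety condition is $x_{1:t}\in K_t(\xi_{1:t})$. An unconstrained stage has $K_t=X^t$. The objective is $h(x_{1:T},\xi_{1:T})$. The maps $K_t$ and $h$ are known, and the laws $P_t$ are not.

**Condition 1.** *The variables $\xi_1,\dots,\xi_T$ are independent. The set $X$ is nonempty, compact and convex. Each $K_t(\xi_{1:t})\subset X^t$ is closed and convex. The function $h$ takes values in $[0,1]$ and is concave and upper semicontinuous in $x_{1:T}$.*

As usual, the sets $K_t$ and the hypograph of $h$ are assumed to depend measurably on the observations. Our constructions use finitely many operations on compact sets and preserve measurability. Logarithms are natural, and $[N]=\{1,\dots,N\}$.

The conditional risk at stage $t$ is

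$$V_t=P_t\{z:\ x_{1:t}\notin K_t(\xi_{1:t-1},z)\}.$$

A policy chooses $x_t$ as a function of $\xi_{1:t-1}$. It is *$a$-admissible* if almost surely $V_t\le a$ for all $t$. Let $\mathrm{OPT}(a)$ be the supremum of $E[h]$ over these policies. Hard constraints that do not involve $\xi_t$, such as balance equations, can be included in $K_t$. They hold exactly whenever $V_t<1$.

The data are observations $Z_{t,i}\sim P_t$, for $t\in[T]$ and $i\in[N]$. They are mutually independent and independent of $\xi_{1:T}$. Probabilities and expectations for a learned policy refer to both the data and $\xi_{1:T}$.

### 3.1 SCENARIO GENERATION ON A SINGLE TREE

The direct extension of scenario generation builds the tree in which every node at stage $t$ has children $Z_{t,1},\dots,Z_{t,N}$. It maximizes the average objective over policies on this tree, subject to safety on every path, and implements the first decision. This can overfit completely.

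**Proposition 1.** *For $d=3$ and every $T\ge2$, there is a problem satisfying Condition 1, with a $0$-admissible policy, that has the following property. With probability at least $1-(T-1)2^{1-N}$, every optimal first decision of the tree program leads to*

$$V_T\ge 1-N2^{1-T},$$

*whatever decisions follow it.*

In the example, the first decision encodes the entire sample of the last stage. A successful policy has to prevent this and still preserve a feasible continuation.

### 3.2 A POLICY FROM MANY SMALL TREES

Fix $\alpha,\beta,\varepsilon\in(0,1]$. Put $D=dT+2$ and $\kappa=\min\{\alpha,\beta,\varepsilon^2\}$. Let $N\ge3$ satisfy

$$\frac{N}{\log N}\ \ge\ \frac{10^4(d+1)D^3T^3}{\varepsilon\kappa}. \tag{3}$$

We use the parameters

$$a=\frac{\alpha}{4D},\qquad s=\sqrt{\frac{\kappa}{400TD}},\qquad Q=\lceil 1/s\rceil,\qquad m=\left\lceil\frac{5D\log N}{s^2}\right\rceil,\qquad M=N^{5D}.$$

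A *batch* is a list $B\in[N]^m$. A *grid function* is a map $f:[N]\to\{0,1/Q,\dots,1\}$. Write $\bar f$ for its average over $[N]$ and $f(B)$ for its average over the entries of $B$. The batch is *accurate* for $f$ if

$$\Big|\sqrt{f(B)}-\sqrt{\bar f}\Big|\le s.$$

**Lemma 1.** *There are batches $B_1,\dots,B_M$ such that, for each grid function, at most a fraction $N^{-4D}$ of them are inaccurate.*

Fix such batches before seeing the data. Tree $j$ uses the children $Z_{t,i}$, $i\in B_j$, at stage $t$.

We next record which decisions and objective values each tree considers attainable. The history $w$ below is arbitrary and need not occur in the data. For a history of length $T$, let

$$G_T^j(w)=\{(x,v):x\in X^T,\ 0\le v\le h(x,w)\}.$$

Going backward, let $w$ have length $t-1$. Define $F_t^j(w)$ as the set of $(x,v)\in X^t\times[0,1]$ such that:

1. $x\notin K_t(w,Z_{t,i})$ for at most a fraction $(\sqrt a+2s)^2$ of the entries $i$ of $B_j$;
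2. there are numbers $v_i$, one for each entry of $B_j$, with $(x,v_i)\in G_t^j(w,Z_{t,i})$ and with average at least $v$.

Let $G_{t-1}^j(w)$ be the projection of $F_t^j(w)$ that deletes $x_t$. All these sets are compact. They may be empty or nonconvex.

For a family $A=(A^1,\dots,A^M)$ of compact sets, define

$$\operatorname{Core}_\delta(A)=\bigcap_{J\subset[M]:\ |J|\ge(1-\delta)M}\ \operatorname{conv}\bigcup_{j\in J}A^j .$$

A point is in the core if it stays in the convex hull after any fraction $\delta$ of the trees is removed. Set $\gamma_t=2N^{-2t}$.

---

**Algorithm 1** Core Policy

For $t=1,\dots,T$, given $x_{1:t-1}$ and $\xi_{1:t-1}$:

1. Form the set of pairs $(v,y)$ with
$$(x_{1:t-1},y,v)\in\operatorname{Core}_{\gamma_t}\big(F_t(\xi_{1:t-1})\big).$$
2. If the set is empty, *stall*: play a fixed point of $X$ at this and all later stages.
3. Otherwise let $(v_t,x_t)$ be its lexicographically largest element, and play $x_t$.

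---

**Theorem 1.** *Suppose that Condition 1 and (3) hold, and that an $\alpha/(4D)$-admissible policy exists. Then Algorithm 1 satisfies*

$$P\big(V_t\le\alpha\ \text{ for all }t\in[T]\big)\ge1-\beta \tag{4}$$

*and*

$$E[h(x_{1:T},\xi_{1:T})]\ \ge\ \mathrm{OPT}\big(\alpha/(4D)\big)-\varepsilon. \tag{5}$$

The proof, in Appendix A, has three parts. By Helly's theorem, a point of the core can be extended by one more decision if the removable fraction is divided by $d+1$. Next, a point of the core remains in the following core for most observed values of $\xi_t$, even when the removable fraction is exponentially small. Finally, each decision is determined by only $(d+1)D$ trees. These trees touch a small part of the data, so the rest of the data validates the decision.

The loss $\varepsilon$ disappears for the objective customary in scenario optimization, a guaranteed level stored in the first coordinate of $x_1$. Take $h=0$ and $\varepsilon=1$. Lemma 5 shows that, with probability at least $1-\beta$, the algorithm's level is at least that of any fixed $a$-admissible policy. The sample size is then $\tilde O(d^4T^6/\min\{\alpha,\beta\})$.

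### 3.3 NECESSITY OF THE TOLERANCE GAP

Theorem 1 assumes feasibility at a tolerance smaller than the target by a factor of order $dT$. The next result shows that a growing factor is necessary for every method, including randomized ones with unlimited computation.

**Theorem 2.** *Let $\lambda\ge1$ be an integer, let $0<\alpha\le1/24$, and suppose that*

$$n=\left\lfloor\frac{T}{\lceil576\lambda^2/d\rceil}\right\rfloor-1\ \ge1.$$

*There are polyhedral safety conditions and a finite family of laws satisfying Condition 1 such that:*

1. *each law has an $(\alpha/\lambda)$-admissible policy;*
2. *every method that uses $N\le2^{n-1}$ observations per stage has $P(V_T>\alpha)\ge3/16$ under one of the laws.*

For fixed $d$, the smallest gap that permits a polynomial sample size therefore lies between the orders $\sqrt{T/\log T}$ and $T$.

The examples in Proposition 1 and Theorem 2 use numbers with exponentially many digits. They limit what can be guaranteed from convexity and dimension alone, and do not preclude better bounds for well-conditioned problems.

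## 4 BAYESIAN GUARANTEES AND BUDGET PACING

Since Theorem 1 holds separately for each collection of laws, it also gives a posterior guarantee.

**Corollary 1.** *Let $\mu$ have any prior. Suppose that, given almost any $\mu$, the data and observations follow the model of Section 3, Condition 1 holds, and an $\alpha/(4D)$-admissible policy exists. Fix $\delta\in(0,1)$ and run Algorithm 1 with $\beta\delta$ in place of $\beta$, also in (3). Then, with probability at least $1-\delta$ over the data,*

$$P\big(V_t\le\alpha\text{ for all }t\mid\text{data}\big)\ge1-\beta,$$

*where $V_t$ is computed under the true $\mu$.*

Indeed, the unconditional failure probability is at most $\beta\delta$, and Markov's inequality applies. The algorithm does not need to know the prior. Unlike the procedure of Meisami et al. (2018), it uses real observations in place of posterior simulations.

As an illustration, let $x_t$ allocate bids across advertising items, and let $\xi_t$ contain the nonnegative revenues, costs and click counts of all item and bid pairs. Require cumulative spending to stay below a cap at chosen checkpoints, and total clicks to reach a target at time $T$. These conditions are linear in $x_{1:t}$. Total revenue, capped at a known level and rescaled, is a concave objective in $[0,1]$.

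Because of the delivery target, bidding nothing is not a safe fallback, and recursive feasibility can fail. Theorem 1 still applies if the periods are independent, the data record the full vectors $\xi_t$, and the campaign is feasible at the tighter tolerance.

## 5 CONCLUSION

With independent stages and a tolerance gap of order $dT$, convex sequential chance constraints can be met using polynomially many observations, without quantitative regularity or a recourse assumption. The ordinary scenario tree does not achieve this, and no method achieves it with a constant gap. We have not optimized the exponents in (2), and the exact order of the necessary gap remains open. It would also be useful to identify problems for which a policy of this kind can be computed efficiently.

## A PROOF OF THEOREM 1

### A.1 PRELIMINARIES

Put $k=(d+1)D$. Since $m\le2400TD^2\log N/\kappa$, condition (3) gives

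$$N\ge4T^2km/\varepsilon. \tag{6}$$

In particular, $N\ge\max\{2(d+1),\,2Q+5,\,T,\,4/\kappa\}$. The definition of $s$ gives

$$s\le\sqrt a/10,\qquad Ts\le\varepsilon/20,\qquad TDs^2=\kappa/400. \tag{7}$$

Let $\hat p$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $p$. Hoeffding (1963) bounds the tail of $\hat p$ beyond $q$, on either side of $p$, by $e^{-n\,\mathrm{kl}(q\|p)}$. The Bernoulli relative entropy satisfies $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$. Hence

$$P\big(|\sqrt{\hat p}-\sqrt p|>s\big)\le2e^{-ns^2}. \tag{8}$$

Note that $|\sqrt{\hat p}-\sqrt p|\le s$ implies $|\hat p-p|\le2s$.

*Proof of Lemma 1.* Draw all entries of all batches independently and uniformly. By (8), a batch is inaccurate for a fixed $f$ with probability at most $2/M$. Put $n=N^D=N^{-4D}M$. The probability that at least $n$ batches are inaccurate is at most

$$\binom Mn(2/M)^n\le(2e/n)^n\le2^{-n}.$$

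There are $(Q+1)^N\le N^N<2^n$ grid functions, so some draw works for all of them. ∎

### A.2 THREE PROPERTIES OF THE CORE

The lemmas of this subsection hold for every realization of the data. Put $\delta_t=N^{-2t-1}$. For $x\in X^t$ and a history $w$ of length $t$, define

$$U_t(x,w)=\max\{v:(x,v)\in\operatorname{Core}_{\delta_t}(G_t(w))\}.$$

If the set is empty, call $(x,w)$ *dead* and put $U_t(x,w)=0$. These notions depend only on the data of stages after $t$. At the last stage all the sets $G_T^j(w)$ coincide and are convex, so $U_T=h$.

**Lemma 2** (Extension). *If $t<T$ and $(x,w)$ is not dead, there is $y\in X$ with*

$$(x,y,U_t(x,w))\in\operatorname{Core}_{\gamma_{t+1}}(F_{t+1}(w)).$$

*Proof.* Write $u=U_t(x,w)$. For $J\subset[M]$, let

$$Y_J=\Big\{y\in\mathbb R^d:(x,y,u)\in\operatorname{conv}\bigcup_{j\in J}F_{t+1}^j(w)\Big\}.$$

This set is convex and increases with $J$. Projection commutes with convex hulls, so $Y_J\ne\emptyset$ whenever $|J|\ge(1-\delta_t)M$.

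Take any $d+1$ index sets that each omit at most a fraction $\gamma_{t+1}$ of $[M]$. Their intersection omits at most a fraction $(d+1)\gamma_{t+1}\le\delta_t$. The corresponding sets $Y_J$ therefore have a common point. Helly's theorem gives a point common to all $Y_J$ with $|J|\ge(1-\gamma_{t+1})M$. ∎

**Lemma 3** (Compression). *Suppose that the algorithm has not stalled by stage $t$. There is an array of $k$ tree indices $j_{rq}$, with $r\in[d+1]$ and $q\in[D]$, such that $(v_t,x_t)$ is the lexicographically largest $(v,y)$ satisfying*

$$(x_{1:t-1},y,v)\in\bigcap_{r=1}^{d+1}\operatorname{conv}\bigcup_{q=1}^{D}F_t^{j_{rq}}(\xi_{1:t-1}). \tag{9}$$

*Proof.* Step 1 of the algorithm intersects finitely many compact convex sets in $\mathbb R^{d+1}$, one for each large $J$. Add the convex set of points that are lexicographically larger than $(v_t,x_t)$. The enlarged family has empty intersection. By Helly's theorem, so does a subfamily of at most $d+2$ sets, and this subfamily must include the added set. Thus at most $d+1$ of the original sets already have $(v_t,x_t)$ as their largest common point.

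Each of them is a slice of a convex hull in $\mathbb R^{dt+1}$. By Carathéodory's theorem, at most $dt+2\le D$ trees suffice to keep $(x_{1:t},v_t)$ in that hull. Dropping the other trees shrinks the intersection and retains this point, so the maximum is unchanged. Repeat indices if needed to fill the array. ∎

**Lemma 4** (One step on the data). *Let $w$ have length $t-1$, and let $(x,v)\in\operatorname{Core}_{\gamma_t}(F_t(w))$. Write $w_i=(w,Z_{t,i})$. Then:*

1. *$x\notin K_t(w_i)$ for at most a fraction $D(\sqrt a+3s)^2$ of the indices $i\in[N]$;*
2. *$(x,w_i)$ is dead for at most a fraction $Ds^2$ of them;*
3. *$N^{-1}\sum_iU_t(x,w_i)\ge v-4s-Ds^2$.*

*Proof.* We first replace the relevant sets by affine functions on $\mathbb R^{dt}$. If $x\notin K_t(w_i)$, choose an affine $c_i$ that is nonnegative on $K_t(w_i)$ and negative at $x$. Otherwise put $c_i=0$.

Write $u_i=U_t(x,w_i)$. We claim that there are a set $J_i$, with $|J_i|\ge(1-\delta_t)M$, and an affine function $\ell_i$ such that

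$$v'\le\ell_i(y)\quad\text{for all }(y,v')\in C_i:=\operatorname{conv}\bigcup_{j\in J_i}G_t^j(w_i), \tag{10}$$

with $\ell_i(x)<0$ if $(x,w_i)$ is dead, and $\ell_i(x)<u_i+s$ otherwise.

Suppose first that $(x,w_i)$ is not dead. Since $(x,u_i+s)$ is outside the core, we can choose $J_i$ so that it is outside $C_i$. Separate it strictly from $C_i$. The separating functional has a positive coefficient on the last coordinate, because $(x,u_i)\in C_i$. Solving for that coordinate gives $\ell_i$.

If $(x,w_i)$ is dead, choose $J_i$ with $(x,0)\notin C_i$. The set $C_i$ contains $(y,0)$ whenever it contains $(y,v')$. Hence $x$ is outside the projection of $C_i$, which is compact and convex. Take $\ell_i\ge1$ on this projection with $\ell_i(x)<0$. This proves the claim.

Let $[z]_0^1$ denote $z$ clipped to $[0,1]$. For $y\in\mathbb R^{dt}$, define the grid functions

$$f_y(i)=\mathbf 1\{c_i(y)<0\},\qquad e_y(i)=\mathbf 1\{\ell_i(y)<0\},\qquad g_y(i)=\frac{\lceil Q\,[\ell_i(y)]_0^1\rceil}{Q}.$$

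They are determined by the signs at $y$ of the $H=N(Q+2)$ affine functions $c_i$ and $\ell_i-q/Q$, for $0\le q\le Q$. The standard count for hyperplane arrangements bounds the number of sign patterns by

$$\sum_{r\le dt}2^r\binom Hr\le(2H+1)^{dT}\le N^{2dT}.$$

Let $J$ consist of those $j\in\bigcap_iJ_i$ for which $B_j$ is accurate for all the functions $f_y,e_y,g_y$. By Lemma 1, the fraction of indices omitted from $J$ is at most

$$N\delta_t+3N^{2dT-4D}\le2N^{-2t}=\gamma_t.$$

Take $j\in J$ and $(y,v')\in F_t^j(w)$. The definition of $F_t^j$ and (10) give

$$f_y(B_j)\le(\sqrt a+2s)^2,\qquad e_y(B_j)=0,\qquad v'\le g_y(B_j).$$

Accuracy then gives

$$\bar f_y\le(\sqrt a+3s)^2,\qquad \bar e_y\le s^2,\qquad v'\le\bar g_y+2s. \tag{11}$$

Since $(x,v)$ is in the core, it is a convex combination $\sum_r\theta_r(y_r,v_r')$ of at most $D$ points that satisfy (11). An affine function that is negative at $x$ is negative at some $y_r$. Applying this to $c_i$ and $\ell_i$ proves Parts 1 and 2.

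For all but a fraction $Ds^2$ of the indices $i$, every $\ell_i(y_r)$ is nonnegative. Such an $i$ is not dead, and

$$\sum_r\theta_rg_{y_r}(i)\le\ell_i(x)+s\le u_i+2s.$$

For the other indices the left side is at most $1$. Averaging over $i$ and using (11) proves Part 3. ∎

### A.3 THE FIRST STAGE

Fix an $a$-admissible policy $\pi$. Consider the full data tree, whose nodes are the histories $(Z_{1,i_1},\dots,Z_{t,i_t})$. For a node $w$, let $W(w)$ be the average objective of $\pi$ over the leaves below $w$. Let $W_0$ be this value at the root. By independence, each leaf has the law of $\xi_{1:T}$, so $E[W_0]$ is the expected objective of $\pi$.

**Lemma 5.** *Outside an event $\mathcal B_0$ of probability at most $2N^{T-5D}$,*

$$\big(\pi_1,(W_0-3Ts)_+\big)\in\operatorname{Core}_{\gamma_1}(F_1).$$

*Proof.* For a node $w$ of length $t-1$, let

$$f_w(i)=\mathbf 1\{\pi_{1:t}(w)\notin K_t(w,Z_{t,i})\}.$$

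The node has the law of $\xi_{1:t-1}$ and is independent of the stage-$t$ data. Given $w$, the values $f_w(i)$ are therefore i.i.d., almost surely with mean at most $a$. There are at most $N^T$ internal nodes. By (8), all of them satisfy $\sqrt{\bar f_w}\le\sqrt a+s$, except on an event $\mathcal B_0$ of probability at most $2N^Te^{-Ns^2}\le2N^{T-5D}$.

Let $g_w(i)$ be $W(w,Z_{t,i})$ rounded down to the grid. Call tree $j$ good if $B_j$ is accurate for every $f_w$ and $g_w$. By Lemma 1, the fraction of good trees is at least $1-2N^{T-4D}>1/2$. Outside $\mathcal B_0$, a good tree satisfies

$$f_w(B_j)\le(\sqrt a+2s)^2,\qquad g_w(B_j)\ge W(w)-3s$$

at every internal node. Backward induction on $t$ now gives

$$\big(\pi_{1:t}(w),\ (W(w)-3(T-t+1)s)_+\big)\in F_t^j(w).$$

Since $\gamma_1<1/2$, each index set in the definition of the first core contains a good tree. ∎

### A.4 FROM THE DATA TO THE TRUE LAWS

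Fix $t$. Condition on $w=\xi_{1:t-1}$ and on the data of all stages other than $t$. The observations $Z_{t,i}$ remain i.i.d. with law $P_t$.

A *code* is a sequence of $t$ arrays as in Lemma 3. There are at most $M^{Tk}$ codes. Each code defines a candidate $x\in X^t$ by successively taking the lexicographic maximum in (9), with a fixed default if a set is empty. If the algorithm has not stalled by stage $t$, then $x_{1:t}$ is one of these candidates.

Fix a code, and let $I\subset[N]$ be the union of the batches it names. The set $I$ is deterministic, and (6) gives

$$|I|\le Tkm\le\frac{\varepsilon N}{4T}\le\frac N2.$$

The candidate depends on the stage-$t$ data only through $(Z_{t,i})_{i\in I}$. After conditioning on these observations as well, the three functions

$$z\mapsto\mathbf 1\{x\notin K_t(w,z)\},\qquad z\mapsto\mathbf 1\{(x,(w,z))\text{ is dead}\},\qquad z\mapsto U_t(x,(w,z))$$

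are fixed. Here we use that the sets $G_t^j$ involve only the data of later stages.

Apply (8) to their averages over $i\notin I$. Let $\mathcal B_t$ be the event that, for some code and one of the three functions, the square roots of this average and of the $P_t$-mean differ by more than $s$. Since $M\le e^{ms^2}$ and $N/2\ge2Tkm$,

$$P(\mathcal B_t)\le6M^{Tk}e^{-Ns^2/2}\le6e^{-Tkms^2}\le6N^{-5D}.$$

Consequently,

$$\sum_{t=0}^TP(\mathcal B_t)\le\frac1N\le\frac\kappa4. \tag{12}$$

Let $\mathcal F_{t-1}$ be generated by all the data and $\xi_{1:t-1}$. The event $\mathcal B_t$ belongs to $\mathcal F_{t-1}$. Suppose that it does not occur and that the algorithm has not stalled by stage $t$. Then Lemma 4 applies to $(x_{1:t},v_t)$. Deleting the indices in $I$ at most doubles an average of values in $[0,1]$, and lowers it by at most $|I|/N$. Using (7) and $D\ge3$, we obtain

$$V_t\le\big(\sqrt{2D}(\sqrt a+3s)+s\big)^2\le2D(\sqrt a+4s)^2\le4Da=\alpha, \tag{13}$$

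$$P\big((x_{1:t},\xi_{1:t})\text{ is dead}\mid\mathcal F_{t-1}\big)\le(\sqrt{2D}+1)^2s^2\le4Ds^2, \tag{14}$$

$$E\big[U_t(x_{1:t},\xi_{1:t})\mid\mathcal F_{t-1}\big]\ge v_t-6s-Ds^2-\frac{\varepsilon}{4T}. \tag{15}$$

*Feasibility.* By Lemma 5, the algorithm can stall at stage $1$ only on $\mathcal B_0$. By Lemma 2, it can first stall at stage $t+1$ only if $(x_{1:t},\xi_{1:t})$ is dead. Thus (12)–(14) bound the probability that some $V_t$ exceeds $\alpha$ by

$$\frac\kappa4+4TDs^2=\frac\kappa4+\frac\kappa{100}\le\beta.$$

This proves (4).

*Objective.* Put $v_t=0$ once the algorithm has stalled. Put $v_{T+1}=h(x_{1:T},\xi_{1:T})$ if it never stalls, and $v_{T+1}=0$ otherwise. If it has not stalled by stage $t$, then $v_{t+1}\ge U_t(x_{1:t},\xi_{1:t})$. For $t<T$ this follows from Lemma 2, or from $U_t=0$ in the dead case. For $t=T$ it follows from $U_T=h$. Hence (15) gives

$$E[v_{t+1}]\ge E[v_t]-6s-Ds^2-\frac\varepsilon{4T}-P(\mathcal B_t).$$

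Lemma 5 gives $E[v_1]\ge E[W_0]-3Ts-P(\mathcal B_0)$. Summing over $t$ and using (7), (12) and $\kappa\le\varepsilon$,

$$E[h]\ge E[v_{T+1}]\ge E[W_0]-\Big(\frac9{20}+\frac1{400}+\frac14+\frac14\Big)\varepsilon\ge E[W_0]-\varepsilon.$$

The algorithm does not depend on $\pi$. Taking the supremum over $a$-admissible policies proves (5). ∎

## B PROOF OF PROPOSITION 1

Let $n=T-1$ and $\Omega=\{-1,1\}^n$. The first $n$ observations are uniform signs, and we write $\omega=\xi_{1:n}$. The last observation $\xi_T$ is uniform on $\Omega$.

Assign the weights $2^{-1},2^{-2},\dots,2^{-2^n}$ bijectively to the elements of $\Omega$, and denote them by $c(\omega)$. The numbers

$$u_A=2^{-n}\sum_{\omega\in A}c(\omega),\qquad A\subset\Omega,$$

are distinct.

Take $X=[0,1]^2\times[-1,1]$. Let $(u,y)$ be the first two coordinates of $x_1$, and let $z_t$ be the third coordinate of $x_t$. The objective is $h=1-(u+y)/2$. Only stage $T$ is constrained, by

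$$u+\sum_{t=1}^nz_t\omega_t\ge c(\omega)\mathbf 1\{\omega=\xi_T\},\qquad (u,y)\in\operatorname{conv}\{(u_A,u_A^2):A\ni\xi_T\}. \tag{16}$$

For each $A$, taking successive conditional expectations gives a representation

$$c(\omega)\mathbf 1\{\omega\in A\}=u_A+\sum_{t=1}^nz_t(\omega_{1:t-1})\,\omega_t,\qquad |z_t|\le1.$$

With $(u,y)=(u_A,u_A^2)$, this policy satisfies (16) whenever $\xi_T\in A$. The choice $A=\Omega$ is $0$-admissible.

With probability at least $1-n2^{1-N}$, both signs occur in the data at each of the first $n$ stages. Assume this, and let $A$ be the set of values observed at stage $T$. Averaging the first constraint over a complete binary subtree shows that every feasible solution of the tree program has $u\ge u_A$. The second constraint gives $y\ge u^2$. Every optimal solution therefore has $(u,y)=(u_A,u_A^2)$.

The parabola is strictly convex, so this point satisfies the second constraint in (16) only if $\xi_T\in A$. Hence $V_T\ge1-|A|/2^n\ge1-N2^{-n}$. ∎

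## C PROOF OF THEOREM 2

Notation in this appendix is local. The construction forces the first decision to be a mixture of a few very long integers, and then tests one digit of these integers.

### C.1 THE CONSTRUCTION

Put $\sigma=2\lambda$, and choose a prime $q$ with $6\sigma<q\le12\sigma$. For $l\ge0$, let

$$R_l=2^{l+2}\sigma^2,\qquad L_l=2^{2^l}R_{l+2}.$$

Then $L_lR_l=L_{l-1}^2$ for $l\ge1$, and $L_0^2=1024\sigma^4<q^4$.

Assign to each integer $0\le c<L_0^2$ a distinct polynomial of degree at most $3$ over $\mathbb F_q$. Let $\Gamma_c\subset\mathbb F_q^2$ be its graph. Each graph has $q$ points, and two graphs share at most $3$. Any $\sigma+1$ of them therefore cover at least

$$(\sigma+1)(q-3\sigma/2)>\lambda q \tag{17}$$

points.

Define

$$\phi(c)=(c,c^2,\dots,c^{2\sigma}),\qquad \psi(u,v)=(u^iv^j)_{1\le i+j\le2\sigma}.$$

By the binomial theorem, for each $r$ there is a linear map $\Pi_r$ with $\Pi_r\psi(u,v)=\phi(u+rv)$.

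The laws are indexed by an integer $c^*$ with $2^n$ binary digits. The process has $n+1$ rounds, with independent observations:

- In rounds $l=n,n-1,\dots,1$, the policy chooses a vector $y_l$ of the same dimension as $\psi$. It then observes $r_l$, uniform on $\{0,\dots,R_l-1\}$.
- Together with $r_n$, it observes a uniform index $i\in[2^n]$ and the $i$th digit $e$ of $c^*$.
- In the last round it chooses $y_0\in\mathbb R^{\mathbb F_q^2}$. With probability $\alpha q/\lambda\le1$ it then observes a uniform point $g\in\mathbb F_q^2$. Otherwise it observes a blank.

Each vector has at most $q^2\le576\lambda^2$ coordinates. A round thus fits into $\lceil576\lambda^2/d\rceil$ stages, with constant observations at all but its last stage. Any surplus stages are placed first. Let $X$ be a sufficiently large cube, and let $h=0$.

Only stage $T$ is constrained. Its safety condition consists of the following requirements, in which $u,v,c$ range over integers:

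(a) $y_l\in\operatorname{conv}\{\psi(u,v):0\le u,v<L_l\}$ for $1\le l\le n$;

(b) $\Pi_{r_l}y_l=\Pi_{L_{l-1}}y_{l-1}$ for $2\le l\le n$;

(c) $(\Pi_{r_1}y_1,\,y_0)\in\operatorname{conv}\{(\phi(c),\mathbf 1_{\Gamma_c}):0\le c<L_0^2\}$;

(d) $\Pi_{L_n}y_n\in\operatorname{conv}\{\phi(c):0\le c<2^{2^n},\ \text{digit }i\text{ of }c\text{ is }e\}$;

(e) $y_0(g)=0$, if a point $g$ is observed.

These requirements are polyhedral in the decisions. If any of (a)–(d) fails, then $V_T=1$.

For Part 1, start from $c_n=c^*<L_n^2$. In round $l$, write $c_l=u+L_lv$ with $0\le u,v<L_l$, and play $y_l=\psi(u,v)$. Put $c_{l-1}=u+r_lv$, which is less than $L_lR_l=L_{l-1}^2$. Finally play $y_0=\mathbf 1_{\Gamma_{c_0}}$. Requirements (a)–(d) hold, and

$$V_T=\frac{\alpha q}{\lambda}\cdot\frac1q=\frac\alpha\lambda.$$

### C.2 THE LOWER BOUND

Call a vector *thin* if it equals $\int\phi\,d\nu$ for a probability measure $\nu$ supported on at most $\sigma$ points. Any other probability measure that represents the same vector has the same support. Indeed, the polynomial $\prod_{c\in\operatorname{supp}\nu}(z-c)^2$ has integral zero under both measures, which gives one inclusion of supports. The other follows by symmetry.

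Fix a method, and draw $c^*$ uniformly. We distinguish two cases.

*The vector $\Pi_{L_n}y_n$ is not thin.* Consider a round $l$ in which $y_l$ satisfies (a) and $\Pi_{L_l}y_l$ is not thin. Before $r_l$ is drawn, fix a measure on integer pairs that represents $y_l$. It has at least $\sigma+1$ atoms, and we select $\sigma+1$ of them. Two distinct pairs have the same value of $u+rv$ for at most one $r$. The selected atoms therefore keep distinct values under $r_l$, except with probability at most

$$\binom{\sigma+1}{2}\Big/R_l\le2^{-l-2}.$$

When they do, $\Pi_{r_l}y_l$ is not thin.

These exceptional probabilities sum to at most $1/4$. So, with conditional probability at least $3/4$, either one of (a) and (b) fails, or $\Pi_{r_1}y_1$ is not thin. In the latter event, (c) can hold only if $y_0$ is positive on the union of at least $\sigma+1$ graphs. Then (17) gives

$$V_T>\frac{\alpha q}{\lambda}\cdot\frac{\lambda q}{q^2}=\alpha.$$

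Thus $V_T>\alpha$ with conditional probability at least $3/4$ in this case.

*The vector $\Pi_{L_n}y_n$ is thin.* Let $\hat c$ be the smallest point of the representing support. If (d) holds, then $\hat c$ is an integer in $[0,2^{2^n})$ whose $i$th digit is $e$.

To combine the cases, put $\hat c=0$ whenever the vector is not thin or its smallest support point is not an integer in that range. The number $\hat c$ is determined before $i$ is drawn. Since $N\le2^{n-1}$, the index $i$ is absent from the data with probability at least $1/2$. On that event, $e$ is a fair bit independent of $\hat c$ and $i$. Hence the event $\mathcal W$ that digit $i$ of $\hat c$ differs from $e$ has probability at least $1/4$. It follows that

$$P(V_T>\alpha)\ge P(\mathcal W\cap\{\text{thin}\})+\tfrac34P(\text{not thin})\ge\tfrac34P(\mathcal W)\ge\tfrac3{16}.$$

This bound holds on average over $c^*$, so it holds for at least one of the laws. ∎
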